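\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,graphicx}

\newcommand{\avec}{{\bf a}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\zvec}{{\bf z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\noindent\em Proof.}}{\hfill$\square$\vspace*{4mm}}

\begin{document}

\title{A Tight Lower Bound on the Number of Observation Nodes\\ in $K$-AND-OR Boolean Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean network (BN) is observable if the time series of the states of its observation nodes determines its initial state. For BNs with $n$ nodes in which every function is an AND or an OR of exactly $K$ literals, Sun, Ching, and Akutsu derived an entropy lower bound on the number $m$ of observation nodes, and left open the gap between this bound and their construction. We close this gap for every $K\geq2$ by proving that $m\geq\frac{2^K-K-1}{2^K-1}n$. This bound is attained whenever $2^K-1$ divides $n$, and for $K=2$ it raises the lower bound from $0.188n$ to $n/3$. The proof counts pairs of states whose successors differ in a single node. For $K\geq3$, we also show that every BN attaining the bound has a block structure. Finally, we consider nested canalyzing BNs with exactly $K$ inputs per node, for which the smallest possible $m$ was known to lie between $\Omega(4^{-K}n)$ and $\lceil n/K\rceil$. We show that for $n\geq K\geq2$ it lies between $n/((K+1)2^{K+1}+2)$ and $\lceil n/F_{K+2}\rceil+1$, where $F_j$ is the $j$-th Fibonacci number.
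\end{abstract}

\section{Introduction}
Boolean networks (BNs) were introduced by Kauffman \cite{kauffman} as a model of gene regulation. Every node holds one bit, and all nodes are updated simultaneously, each by a Boolean function of a few input nodes. Usually only some of the nodes, the observation nodes, can be measured. A BN is observable if these measurements, taken over time, identify its initial state.

Much of the work on this topic selects observation nodes for a given BN. For example, Weiss and Margaliot found a polynomial-time algorithm that is optimal for conjunctive BNs \cite{wm1}, and a sub-optimal method for general Boolean control networks \cite{wm2}. Sun, Ching, and Akutsu \cite{sca} asked instead how the number $m$ of observation nodes is constrained by the class of the functions. In their terminology, a \emph{general lower bound} holds for all BNs of a class, and a \emph{best case upper bound} is achieved by at least one of them.

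For $K$-AND-OR-BNs with $n$ nodes, in which each function is an AND or an OR of $K$ literals, the main theorem of \cite{sca} is the general lower bound
\begin{equation}\label{eq:old}
m\geq\left[(1-K)+\frac{2^K-1}{2^K}\log_2(2^K-1)\right]n=\left(1-H(2^{-K})\right)n,
\end{equation}
where $H$ is the binary entropy function. Its proof builds on the entropy analysis of successor states in \cite{guo}. The best case upper bound in \cite{sca} is $\frac{2^K-K-1}{2^K-1}n$, which is strictly larger for every $K\geq2$. For $K$-NC-BNs, in which each function is a nested canalyzing function of $K$ literals, the corresponding bounds are $(1-H(\frac12+2^{-K}))n=\Theta(4^{-K})n$ and $\lceil n/K\rceil$. Both gaps were posed as open problems. To our knowledge, these bounds have not been improved since. In particular, the 2026 paper \cite{sca26} transfers the same two AND-OR bounds to binary ReLU networks. It also shows that one observation node can suffice in the larger class of linear threshold networks.

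In this paper, we close the first gap and narrow the second from both sides. Table \ref{tab:summary} lists the bounds.

\begin{table}[ht!]
\centering
\caption{Previous and new bounds on $m$. Every node has exactly $K\geq2$ inputs.}\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|c|c|c|l|}
\hline
 & type & bound in \cite{sca} & new bound & kind of bound\\ \hline
Theorem \ref{thm:main} & $K$-AND-OR-BNs & $(1-H(2^{-K}))n$ & $\frac{2^K-K-1}{2^K-1}n$ & general lower bound, tight if $(2^K-1)\mid n$\\ \hline
Corollary \ref{cor:exact} & 2-AND-OR-BNs & $0.188n$ & $\lceil n/3\rceil$ & general lower bound, tight for all $n\geq2$\\ \hline
Theorem \ref{thm:nc} & $K$-NC-BNs & $\lceil n/K\rceil$ for $K>2$ & $\lceil n/F_{K+2}\rceil+1$ & best case upper bound\\ \hline
Proposition \ref{prop:nc} & $K$-NC-BNs & $\Theta(4^{-K})n$ & $\frac{n}{(K+1)2^{K+1}+2}$ & general lower bound, stronger for $K\geq6$\\ \hline
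\end{tabular}}
\end{table}

First, Theorem \ref{thm:main} shows that the construction of \cite{sca} is optimal for every $K\geq2$. For $K=2,3,4$, the coefficient in (\ref{eq:old}) rises from $0.188$, $0.456$, $0.662$ to $1/3$, $4/7$, $11/15$. The proof counts pairs of states whose successors differ in exactly one node. If there are few observation nodes, then many such pairs have Hamming distance one. These force many more pairs at distances $2,\ldots,K$, while observability limits the total number. The level-by-level count is modeled on the classical proof that a subgraph of the hypercube with minimum degree $K$ has at least $2^K$ vertices. For $K\geq3$, the case of equality yields a block structure (Theorem \ref{thm:structure}).

Next, for $K$-NC-BNs, Theorem \ref{thm:nc} reduces the coefficient of the best case upper bound from $1/K$ to $1/F_{K+2}$, and Proposition \ref{prop:nc} gives a general lower bound with a coefficient of order $2^{-K}/K$. Thus, in the limit of large $n$, the smallest possible fraction of observation nodes is $2^{-\Theta(K)}$. We do not determine the base of this exponential.

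\section{Preliminaries}
We write $[a,b]=\{a,a+1,\ldots,b\}$, and $\triangle$ denotes the symmetric difference of sets. The Fibonacci numbers are given by $F_1=F_2=1$ and $F_j=F_{j-1}+F_{j-2}$. We put $H(p)=-p\log_2p-(1-p)\log_2(1-p)$.

We use the model of \cite{sca}. A BN has the node set $[1,n]$, and its state $\xvec(t)\in\{0,1\}^n$ evolves by
\[
x_i(t+1)=f_i(\xvec(t)),\qquad i\in[1,n].
\]
The output $\yvec(t)$ is the restriction of $\xvec(t)$ to a fixed set of $m$ observation nodes. Thus outputs are states of nodes, not arbitrary functions of $\xvec(t)$. The remaining $n-m$ nodes are called \emph{hidden}, and $U$ denotes the set of hidden nodes.

\begin{definition}
A BN is observable if there is an $N$ such that $\yvec(0),\ldots,\yvec(N)$ determines $\xvec(0)$ for every $\xvec(0)\in\{0,1\}^n$.
\end{definition}

\begin{definition}
Let $n\geq K\geq2$. A BN is a $K$-NC-BN if every $f_i$ can be written as
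\[
\ell_1\circ_1(\ell_2\circ_2(\cdots(\ell_{K-1}\circ_{K-1}\ell_K)\cdots)),\qquad \circ_j\in\{\wedge,\vee\},
\]
where $\ell_1,\ldots,\ell_K$ are literals of $K$ distinct nodes, called the inputs of $f_i$. It is a $K$-AND-OR-BN if, in addition, each $f_i$ uses only $\wedge$ or only $\vee$.
\end{definition}

For two states $\xvec$ and $\zvec$, let $D(\xvec,\zvec)=\{u:x_u\neq z_u\}$. We call $|D(\xvec,\zvec)|$ their \emph{distance}. The state obtained from $\zvec$ by flipping node $u$ is denoted by $\zvec^u$. Our lower bounds use observability only through the following fact, which also underlies the entropy bounds of \cite{sca}.

\begin{lemma}\label{lem:inj}
In an observable BN, if $D(\xvec,\zvec)\subseteq U$ and $f_i(\xvec)=f_i(\zvec)$ for all $i$, then $\xvec=\zvec$.
\end{lemma}
\begin{proof}
The trajectories starting at $\xvec$ and $\zvec$ have the same output at time 0, and they coincide from time 1 on.
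\end{proof}

\section{Boolean networks with AND or OR functions}
This section contains the tight general lower bound for $K$-AND-OR-BNs, followed by an analysis of the BNs that attain it.

\begin{theorem}\label{thm:main}
Let $K\geq2$. Every observable $K$-AND-OR-BN with $n$ nodes satisfies
\[
m\geq\left(\frac{2^K-K-1}{2^K-1}\right)n.
\]
\end{theorem}
\begin{proof}
Put $h=n-m$ and $\gamma=K/(2^K-1)$. We have to show that $h\leq\gamma n$.

Let $T_i=f_i^{-1}(1)$ if $f_i$ is an AND, and $T_i=f_i^{-1}(0)$ if $f_i$ is an OR. In both cases, $T_i$ consists of the $2^{n-K}$ states having prescribed values on the $K$ inputs of $f_i$. Let $S_i$ be the set of hidden inputs of $f_i$, and let $k_i=|S_i|\leq K$. For a state $\xvec$, put
\[
A(\xvec)=\{i:\xvec\in T_i\}.
\]
This set determines the successor of $\xvec$. By Lemma \ref{lem:inj},
\begin{equation}\label{eq:inj}
\emptyset\neq D(\xvec,\zvec)\subseteq U\quad\Longrightarrow\quad A(\xvec)\neq A(\zvec).
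\end{equation}

An unordered pair $\{\xvec,\zvec\}$ of states is called \emph{critical} if $D(\xvec,\zvec)\subseteq U$ and $A(\xvec)\triangle A(\zvec)$ consists of a single element $i$. We call $i$ the \emph{label} of the pair, and the member lying in $T_i$ its \emph{top}. Let $P_j$ be the set of critical pairs of distance $j$, and let $p_j=|P_j|$.

\medskip\noindent
\textbf{Claim 1}: A critical pair is determined by its label and its top. Hence each label occurs on at most $2^{n-K}$ critical pairs, and $\sum_{j\geq1}p_j\leq n2^{n-K}$.

\smallskip\noindent
\textbf{Proof of Claim 1}: If the label is $i$ and the top is $\zvec$, then the other member $\xvec$ agrees with $\zvec$ outside $U$ and satisfies $A(\xvec)=A(\zvec)\setminus\{i\}$. By (\ref{eq:inj}), there is at most one such $\xvec$.

\medskip
An \emph{edge} is an unordered pair $e=\{\zvec,\zvec^u\}$ with $u\in U$. We say that $i$ \emph{cuts} $e$ if $i\in A(\zvec)\triangle A(\zvec^u)$. Let $w(e)$ be the number of indices that cut $e$. By (\ref{eq:inj}), $w(e)\geq1$. Define the nonnegative numbers
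\[
E=\sum_{e:\,w(e)\geq3}(w(e)-2),\qquad L=2^{n-K}\sum_{i=1}^n(K-k_i).
\]

\noindent
\textbf{Claim 2}: $h2^n=Kn2^{n-K}+p_1-E-L$.

\smallskip\noindent
\textbf{Proof of Claim 2}: The edges cut by $i$ are the $k_i2^{n-K}$ pairs $\{\zvec,\zvec^u\}$ with $\zvec\in T_i$ and $u\in S_i$. Hence $\sum_ew(e)=Kn2^{n-K}-L$. On the other hand, there are $h2^{n-1}$ edges, and those with $w(e)=1$ are exactly the members of $P_1$. Hence $\sum_ew(e)=2\cdot h2^{n-1}-p_1+E$. Comparing the two expressions gives the claim.

\medskip
The next claim is the key step. It says that critical pairs propagate to larger distances, except for losses that are bounded in terms of $E$ and $L$.

\medskip\noindent
\textbf{Claim 3}: There are $r_1,\ldots,r_{K-1}\geq0$ with $\sum_jr_j\leq3E+L$ such that
\begin{equation}\label{eq:level}
(K-j)p_j\leq(j+1)p_{j+1}+r_j,\qquad j\in[1,K-1].
\end{equation}

\noindent
\textbf{Proof of Claim 3}: A \emph{$j$-extension} consists of a pair $\{\xvec,\zvec\}\in P_j$, say with label $i$ and top $\zvec$, together with a node $u\in S_i\setminus D(\xvec,\zvec)$. Such a pair has at least $k_i-j$ extensions. Let $L_j$ be the sum of $K-k_i$ over all pairs in $P_j$, where $i$ is the label of the pair. Then there are at least $(K-j)p_j-L_j$ $j$-extensions, and $\sum_jL_j\leq L$ by Claim 1.

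Consider a $j$-extension and its edge $e=\{\zvec,\zvec^u\}$. Since $i$ cuts $e$ and $A(\xvec)\triangle A(\zvec)=\{i\}$, we have
\begin{equation}\label{eq:ext}
A(\xvec)\triangle A(\zvec^u)=\bigl(A(\zvec)\triangle A(\zvec^u)\bigr)\setminus\{i\},\qquad
D(\xvec,\zvec^u)=D(\xvec,\zvec)\cup\{u\}.
\end{equation}
The first set is nonempty by (\ref{eq:inj}), so $w(e)\geq2$. We count two kinds of extensions separately.

\smallskip
\emph{Extensions with $w(e)\geq3$.} Let $b_j$ be the number of $j$-extensions of this kind. The edge $e$ and the label $i$ determine the extension, including $j$. Indeed, $u$ is the direction of $e$, $\zvec$ is the end of $e$ in $T_i$, and $\xvec$ is given by Claim 1. Since $i$ cuts $e$, and $w\leq3(w-2)$ for $w\geq3$, we obtain
\[
\sum_jb_j\leq\sum_{e:\,w(e)\geq3}w(e)\leq3E.
\]

\emph{Extensions with $w(e)=2$.} By (\ref{eq:ext}), such an extension produces the pair $\{\xvec,\zvec^u\}\in P_{j+1}$, and the label of this pair cuts $e$.

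Now fix a pair $\{\avec,\bvec\}\in P_{j+1}$ with label $i'$ and top $\bvec$. An extension producing it is determined by $u$ and by whether $\zvec^u=\avec$ or $\zvec^u=\bvec$. Since $i'$ cuts $e$, we have $u\in D(\avec,\bvec)\cap S_{i'}$.

Suppose that $\zvec^u=\avec$ for one of these extensions. As $\avec\notin T_{i'}$ and $i'$ cuts $e$, we get $\avec^u\in T_{i'}$. Thus $\avec^u$ and $\bvec$ agree on all inputs of $f_{i'}$, which means that $D(\avec,\bvec)\cap S_{i'}=\{u\}$. In this case at most two extensions produce the pair. Otherwise, all of these extensions have $\zvec^u=\bvec$ and are determined by $u$ alone. In either case, their number is at most
\begin{equation}\label{eq:indeg}
\max\{2,\ |D(\avec,\bvec)\cap S_{i'}|\}\leq j+1.
\end{equation}

Altogether, there are at most $(j+1)p_{j+1}+b_j$ $j$-extensions. The claim follows with $r_j=L_j+b_j$.

\medskip
It remains to combine the inequalities (\ref{eq:level}) with suitable weights. Put $c_K=0$ and
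\[
c_j=\frac{1}{(2^K-1)\binom{K-1}{j}}\sum_{l=j+1}^{K}\binom Kl,\qquad j\in[0,K-1].
\]

\noindent
\textbf{Claim 4}: We have $c_0=1$, and $jc_{j-1}-(K-j)c_j=\gamma$ for $j\in[1,K]$. Moreover, $0<c_j\leq c_1\leq\frac13$ for $j\in[1,K-1]$, and $c_1<\frac13$ if $K\geq3$.

\smallskip\noindent
\textbf{Proof of Claim 4}: The value of $c_0$ and the identity for $j=K$ are immediate. For $j<K$, the identity follows from
\[
\frac{j}{\binom{K-1}{j-1}}=\frac{K-j}{\binom{K-1}{j}}=\frac{K}{\binom Kj}.
\]
Next, for $j\in[0,K-1]$,
\[
(2^K-1)c_j=\sum_{s=1}^{K-j}\frac{K}{j+s}\prod_{l=1}^{s-1}\frac{K-j-l}{j+l}.
\]
As $j$ grows, both the summands and their number decrease, so $c_j\leq c_1$ for $j\geq1$. Finally, $c_1=(1-\gamma)/(K-1)$ equals $\frac13$ for $K=2$, equals $\frac27$ for $K=3$, and is less than $\frac13$ for $K\geq4$.

\medskip
By comparing the coefficients of $p_1,\ldots,p_K$, Claim 4 gives
\begin{equation}\label{eq:tele}
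p_1=\gamma\sum_{j=1}^Kp_j+\sum_{j=1}^{K-1}c_j\bigl[(K-j)p_j-(j+1)p_{j+1}\bigr].
\end{equation}
By Claims 3 and 4, the last sum is at most $c_1(3E+L)$. Substituting into Claim 2, we obtain
\begin{equation}\label{eq:final}
h2^n\leq Kn2^{n-K}+\gamma\sum_{j=1}^Kp_j-(1-3c_1)E-(1-c_1)L.
\end{equation}
By Claim 1 and $c_1\leq\frac13$, the right-hand side is at most $(K+\gamma)n2^{n-K}=\gamma n2^n$. Therefore $h\leq\gamma n$.
\end{proof}

Sun, Ching, and Akutsu constructed, for every $K\geq2$, an observable $K$-AND-OR-BN with $2^K-1$ nodes of which $K$ are hidden \cite[Proposition 2 and Theorem 3]{sca}. Together with Theorem \ref{thm:main}, this determines the best case.

\begin{corollary}\label{cor:exact}
For $n\geq K\geq2$, let $M(n,K)$ be the smallest $m$ among all observable $K$-AND-OR-BNs with $n$ nodes. Then
\[
n-\left\lfloor\frac{Kn}{2^K-1}\right\rfloor\leq M(n,K)\leq n-K\left\lfloor\frac{n}{2^K-1}\right\rfloor.
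\]
The two bounds differ by at most $K-1$, and they coincide if $2^K-1$ divides $n$. Moreover, $M(n,2)=\lceil n/3\rceil$ for all $n\geq2$.
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:main}. For the upper bound, take $\lfloor n/(2^K-1)\rfloor$ disjoint copies of the BN of \cite{sca}. Give each remaining node any AND of $K$ literals, and observe it.

For $K=2$, we also use the BN
\[
x_1(t+1)=\overline{x_1(t)}\wedge x_2(t),\qquad x_2(t+1)=x_1(t)\wedge x_2(t),\qquad y(t)=x_1(t).
\]
It is observable, because $x_2(0)=y(1)$ if $y(0)=0$, and $x_2(0)=y(2)$ if $y(0)=1$. Every $n\geq2$ is a sum of $\lceil n/3\rceil$ numbers from $\{2,3\}$. A disjoint union of two-node and three-node BNs therefore attains the lower bound.
\end{proof}

For $K\geq3$, the proof of Theorem \ref{thm:main} also shows what an optimal BN must look like.

\begin{theorem}\label{thm:structure}
Let $K\geq3$, and consider an observable $K$-AND-OR-BN with $m=\frac{2^K-K-1}{2^K-1}n$. Then the hidden nodes can be partitioned into blocks of size $K$ such that the input set of every $f_i$ is a block. Each block is the input set of exactly $2^K-1$ functions, and these functions take their minority values at distinct assignments to the block.
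\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:main}. Since $h=\gamma n$ and $c_1<\frac13$, inequality (\ref{eq:final}) forces $E=L=0$ and $\sum_{j=1}^Kp_j=n2^{n-K}$. Claim 2 then gives $p_1=\gamma n2^{n-K}$. The brackets in (\ref{eq:tele}) are nonpositive and their weighted sum is zero, so each of them vanishes. This has three consequences.
\begin{itemize}
\item[(i)] All inputs are hidden, and $w(e)\leq2$ for every edge $e$.
\item[(ii)] Every $\zvec\in T_i$ is the top of a critical pair with label $i$, and no critical pair has distance larger than $K$.
\item[(iii)] Every critical pair $\{\xvec,\zvec\}$ with label $i$ satisfies $D(\xvec,\zvec)\subseteq S_i$. For distance $j<K$, this holds because the pair has exactly $K-j$ extensions. For distance $K$, it follows from (\ref{eq:indeg}), because the pair is produced by exactly $K\geq3$ extensions.
\end{itemize}

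By (i), we may restrict attention to states in which all observation nodes are 0. On these states $A$ is injective. Applying (ii) repeatedly, we find a state $\avec$ with $A(\avec)=\emptyset$ and, for each $i$, a state $\zvec_i$ with $A(\zvec_i)=\{i\}$. The sets $D_i=D(\avec,\zvec_i)$ are nonempty and distinct, and $D_i\subseteq S_i$ by (iii).

Let $u\in S_i$. Then $i\notin A(\zvec_i^u)$, and hence $|A(\zvec_i^u)|\leq1$ by (i). So $D_i\triangle\{u\}$ is either empty or equal to some $D_{i'}$. It follows that every $D_i$ is contained in some $D_g$ of size $K$, and that every nonempty subset of such a $D_g$ is one of the sets $D_i$. We call the sets $D_g$ of size $K$ blocks.

Let $D_i$ be contained in a block $B$. For every $u\in B$, the state $\zvec_i^u$ is $\avec$ or some $\zvec_{i'}$ with $i'\neq i$. It therefore lies outside $T_i$, so $u\in S_i$. Hence $S_i=B$. If two blocks share a node $u$, then both equal $S_i$ for the index $i$ with $D_i=\{u\}$. Thus distinct blocks are disjoint. They cover $U$, because every hidden node is an input of some function by (\ref{eq:inj}).

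Finally, the functions with input set $B$ correspond to the $2^K-1$ nonempty sets $D_i\subseteq B$. Their minority values are taken at the restrictions of the states $\zvec_i$ to $B$, which are distinct.
\end{proof}

\begin{remark}
By \cite[Proposition 4]{sca26}, binary $K$-ReLU networks are equivalent to BNs in which every function is an AND of $K$ literals. Hence Theorem \ref{thm:main} also replaces the general lower bound (\ref{eq:old}) given there for these networks.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} does not need the number of functions to equal the number of variables. It shows that, for $K\geq2$, at least $(2^K-1)d/K$ subcubes of codimension $K$ are needed to separate all pairs of points of $\{0,1\}^d$.
\end{remark}

\section{Boolean networks with nested canalyzing functions}
We now turn to $K$-NC-BNs. The construction in \cite[Theorem 4]{sca} perturbs cyclic shifts of $K$ nodes by conjunctions that are rarely true, and observes one node in each cycle. We keep the idea of a perturbed shift, but arrange the perturbations in a tree. When a bit is overwritten, the information needed to restore it is passed to its parent, whose own bit can be restored in the same way. One extra bit at the root then serves the whole tree.

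\begin{theorem}\label{thm:nc}
For all $n\geq K\geq2$, there is an observable $K$-NC-BN with $n$ nodes and $m=\lceil n/F_{K+2}\rceil+1$.
\end{theorem}
\begin{proof}
First, we define the nodes. Consider the ordered tree whose root has \emph{rank} $K$, and in which a vertex of rank $r$ has $r$ children, the $j$-th of rank $\max\{r-1-j,0\}$. Let $s_r$ be the size of a subtree whose root has rank $r$. Then $s_0=1$, and $s_r=2+\sum_{l=0}^{r-2}s_l$ for $r\geq1$. Hence $s_1=2$ and $s_r=s_{r-1}+s_{r-2}$ for $r\geq2$, so $s_K=F_{K+2}$.

Take $q=\lceil n/F_{K+2}\rceil$ copies of this tree, and note that $q<n$. List all vertices in breadth-first order, with the roots first and with the children of each vertex consecutive. Keep the first $n$ vertices as the nodes of the BN. Let $W$ be the set of nodes that are not roots.

Next, we define a conjunction $B_v$ and a function $g_v$ for each node $v$, from the roots downwards. If $v$ has rank $r$, then $B_v$ will consist of $K-r$ literals of distinct nodes. For a root, $B_v$ is the empty conjunction, which is true.

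Given $B_v$, choose a list $v_1,\ldots,v_r$ of distinct nodes not occurring in $B_v$ that starts with the kept children of $v$ in their order. The remaining entries are arbitrary, and they exist because $n\geq K$. For each kept child $v_j$, put
\[
C_{v_j}=B_v\wedge\overline{x_{v_1}}\wedge\cdots\wedge\overline{x_{v_{j-1}}}\wedge x_{v_{j+1}},\qquad B_{v_j}=C_{v_j}\wedge\overline{x_{v_j}},
\]
where $x_{v_{j+1}}$ is omitted if $j=r$. Then $B_{v_j}$ has $K-r+j+1$ literals if $j<r$, and $K$ literals if $j=r$, as required. The breadth-first order guarantees the following property.
\begin{quote}
$(*)$ If $v$ has a kept child, then all children of the proper ancestors of $v$ are kept, and $B_v$ involves only such children.
\end{quote}
In particular, the kept children of $v$ do not occur in $B_v$, so the list is well defined.

Let $p(v)\in[1,r+1]$ be the position of the first 1 in $(x_{v_1},\ldots,x_{v_r},1)$, and let $\pi_v$ be 1 if $p(v)$ is odd and 0 otherwise. Thus $\pi_v=1$ if $r=0$, and for $r\geq1$ it is the function
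\[
\pi_v=x_{v_1}\vee(\overline{x_{v_2}}\wedge(x_{v_3}\vee(\overline{x_{v_4}}\wedge\cdots)))
\]
of $r$ literals. Define
\[
g_v=\pi_v\quad\text{if $v$ is a root},\qquad g_v=x_v\vee(C_v\wedge\pi_v)\quad\text{if }v\in W.
\]
Each $g_v$ is a nested canalyzing function of exactly $K$ literals.

\medskip\noindent
\textbf{Claim}: The $n$ values $g_v(\xvec)$ determine $x_w$ for all $w\in W$.

\smallskip\noindent
\textbf{Proof of Claim}: We process the nodes $v$ in breadth-first order and recover the states of the kept children $v_1,\ldots,v_a$ of $v$. Suppose that $a\geq1$. By $(*)$, the value of $B_v$ is already known. If $B_v=0$, then $g_{v_j}=x_{v_j}$ for all $j\in[1,a]$.

Suppose that $B_v=1$. Then $g_v=\pi_v$, so we know the parity of $p=p(v)$. Let $j\in[1,a]$. If $j\leq p-2$, then $C_{v_j}=0$ because $x_{v_{j+1}}=0$. If $j>p$, then $C_{v_j}=0$ because $x_{v_p}=1$. If $j=p$, then $g_{v_j}=x_{v_j}=1$. Hence $g_{v_j}=x_{v_j}$, except that the 0 in position $p-1$ may have become 1.

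If $g_{v_1},\ldots,g_{v_a}$ are all 0, nothing has been changed. Otherwise, their first 1 is in position $p-1$ or $p$, and the parity of $p$ tells us which. In the former case we reset this entry to 0, and in the latter case nothing has been changed. This proves the claim.

\medskip
Finally, let $s=|W|$, and let $\sigma$ be a permutation of $W$ with a single cycle. Define the BN by
\[
x_v(t+1)=g_v(\xvec(t))\quad\text{for roots }v,\qquad x_{\sigma(v)}(t+1)=g_v(\xvec(t))\quad\text{for }v\in W.
\]
Observe the $q$ roots and one node of $W$.

Since $g_v\geq x_v$ for $v\in W$, each step either shifts the state of $W$ along $\sigma$ or strictly increases the number of ones in $W$. A trajectory has at most $s$ steps of the second kind.

Consider two trajectories with the same outputs up to time $(2s+1)s$, and divide their steps into $2s+1$ windows of $s$ consecutive steps. In at least one window, both trajectories only shift. During this window every entry of $W$ passes through the observed node of $W$. So the two states agree on $W$ at the beginning of the window, and they agree on the roots because the roots are observed.

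If the two states agree at time $t+1$, then by the claim they agree on $W$ at time $t$, and again they agree on the observed roots. Going back to time 0, we conclude that the initial states are equal.
\end{proof}

\begin{example}
Let $K=3$ and $n=5$. The root $o$ has the children $a,b,c$, and $a$ has the child $d$. Identifying nodes with their states, we have
\begin{gather*}
g_o=a\vee(\overline b\wedge c),\qquad g_a=a\vee(b\wedge d),\qquad g_b=b\vee(\overline a\wedge c),\\
g_c=c\vee(\overline a\wedge\overline b),\qquad g_d=d\vee(b\wedge\overline a).
\end{gather*}
The vectors $(a,b,c,d)$ of the forms
\[
(1,b,c,d),\quad(0,1,c,d),\quad(0,0,1,d),\quad(0,0,0,d)
\]
are mapped by $(g_o,g_a,g_b,g_c,g_d)$ to
\[
(1,1,b,c,d),\quad(0,d,1,c,1),\quad(1,0,1,1,d),\quad(0,0,0,1,d),
\]
respectively. All 16 images are distinct.
\end{example}

For the lower bound, we use the entropy argument of \cite{sca,guo} with a biased initial state in place of a uniform one.

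\begin{proposition}\label{prop:nc}
Let $K\geq2$. Every observable $K$-NC-BN with $n$ nodes satisfies
\[
m\geq\frac{n}{(K+1)2^{K+1}+2}.
\]
\end{proposition}
\begin{proof}
For each $i$, there are a literal $\lambda_i$ of the first input of $f_i$ and a value $b_i$ such that $\lambda_i=1$ implies $f_i=b_i$. Since $K\geq2$, the function $f_i$ is not constant when $\lambda_i=0$. So some assignment to its $K$ inputs has $\lambda_i=0$ and $f_i=b_i$. Let $V$ be the set of nodes that occur in $\lambda_1,\ldots,\lambda_n$, and let $d=|V|$.

Some assignment to $V$ makes at least $n/2$ of the $\lambda_i$ true. By Lemma \ref{lem:inj}, the $2^{n-d}$ states extending it are distinguished by the $m$ observed bits and the values of the at most $n/2$ remaining functions. Hence
\begin{equation}\label{eq:d}
n/2\leq m+d.
\end{equation}

For each $v\in V$, choose an index $i(v)$ such that $\lambda_{i(v)}$ is a literal of $v$. Choose the entries of $\xvec(0)$ independently, so that each $\lambda_{i(v)}$ is true with probability $\alpha=\frac{K+2}{2(K+1)}>\frac12$ and the entries outside $V$ are uniform. Every assignment to $K$ nodes then has probability at least $\delta=(1-\alpha)^K\geq2^{-K}/e$. Therefore $f_{i(v)}=b_{i(v)}$ with probability at least $\alpha+\delta$.

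By Lemma \ref{lem:inj}, $\yvec(0)$ and $\xvec(1)$ determine $\xvec(0)$. Subadditivity of entropy gives
\[
(n-d)+dH(\alpha)\leq m+(n-d)+dH(\alpha+\delta).
\]
By the concavity of $H$ and the inequality $\ln\frac{K+2}{K}\geq\frac{2}{K+1}$,
\[
H(\alpha)-H(\alpha+\delta)\geq\delta\log_2\frac{K+2}{K}\geq\frac{2}{e\ln2}\cdot\frac{1}{(K+1)2^K}\geq\frac{1}{(K+1)2^K}.
\]
Thus $d\leq(K+1)2^Km$, and (\ref{eq:d}) completes the proof.
\end{proof}

\begin{remark}
The coefficient $1-H(\frac12+2^{-K})$ in \cite[Proposition 11]{sca} is at most $4^{1-K}$, because $H(p)\geq4p(1-p)$. Since $(K+1)2^{K+1}+2<4^{K-1}$ for $K\geq6$, Proposition \ref{prop:nc} is stronger in this range. For $K=3,4,5,6$, Theorem \ref{thm:nc} lowers the coefficient of the upper bound from $\frac13,\frac14,\frac15,\frac16$ to $\frac15,\frac18,\frac1{13},\frac1{21}$.
\end{remark}

\section{Conclusion}
For every $K\geq2$, an observable $K$-AND-OR-BN has at most $Kn/(2^K-1)$ hidden nodes. This matches the construction of \cite{sca} when $2^K-1$ divides $n$, and for $K\geq3$ equality forces a block structure. When $K\geq3$ and $n$ is not a multiple of $2^K-1$, the minimum number of observation nodes is determined up to an additive term of at most $K-1$.

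For $K$-NC-BNs, the smallest possible fraction of observation nodes lies, in the limit of large $n$, between $1/((K+1)2^{K+1}+2)$ and $1/F_{K+2}$. For $K=2$, the two classes of BNs coincide, so Theorem \ref{thm:main} shows that the value $1/F_4=1/3$ is exact. Whether $1/F_{K+2}$ is optimal for $K\geq3$ remains open.

\end{document}
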